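# Maintaining Optimal Binary Features in Changing Data with a Binary or Integer Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision tree learners and subgroup discovery systems repeatedly search for the best condition on an attribute, often in datasets that differ by only a few examples. We study how fast an exactly optimal condition can be maintained under insertions and deletions, in a dataset of at most $N$ examples. The target is binary or a polynomially bounded integer. The quality measure is Weighted Relative Accuracy, the z-score or variance reduction, or, for a binary target, the Binomial test, Gini gain, $\chi^2$ or Information Gain. For inequalities and value sets we give a deterministic online algorithm with amortized time $N^{o(1)}$, although the convex hull containing the optimum can have polynomially many vertices. For intervals we obtain $N^{1/2+o(1)}$, and $N^{2/5+o(1)}$ for a binary target. Under the Online Matrix-Vector conjecture, the exponent $1/2$ is optimal for integer targets. For binary targets the same conjecture forces an exponent of at least $1/4$, for all the listed measures except possibly Weighted Relative Accuracy. The three types of features are therefore equally cheap to find once, but, under this conjecture, not equally cheap to maintain.

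**Keywords:** Binary features, decision trees, subgroup discovery, dynamic algorithms, convex hulls, coverage space, conditional lower bounds

## 1. Introduction

Symbolic models are assembled from conditions on single attributes, and much of the work of learning them consists of finding the best such condition. This search is seldom done only once. A tree learner repeats it in every node, a rule learner repeats it after removing the examples it has covered, and a deployed system repeats it when records arrive or are withdrawn.

Consider a lender who monitors the loans that are currently open, with late payment as the target. At any moment, the lender would like to know the best condition of each of the forms

$$\mathit{Income}\le 2100,\qquad \mathit{Sector}\in\{\mathit{retail},\mathit{transport}\},\qquad \mathit{Age}\in\,]22,31] .$$

A single new loan changes the overall rate of late payment, and with it the quality of every candidate. It is therefore unclear whether the earlier search is of any use.

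Mampaey et al. [2015] showed that, for a binary target and a convex quality measure, all three types of conditions can be optimized in linear time on presorted data. Richer conditions thus come at no asymptotic cost. Their algorithms evaluate only the vertices of convex hulls in coverage space, and such a hull has $O(N^{2/3})$ vertices. Recomputing only the affected hulls gives about $N^{2/3}$ time per change for a binary target, and about $N$ for a numeric one. To do better, one must find the best vertex while ignoring almost all the others.

In this article we show that this is possible, and that the cost depends on the type of condition. The table gives the amortized time per insertion, deletion or query. The upper bounds are exact, deterministic and online. They hold for the standard measures of Definition 2, and integer targets are assumed to be polynomially bounded.

| Feature | Target | Upper bound | Conditional lower bound |
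|---|---|---|---|
| inequality, value set | binary or integer | $N^{o(1)}$ | |
| interval | integer | $N^{1/2+o(1)}$ | $N^{1/2-\varepsilon}$ |
| interval | binary | $N^{2/5+o(1)}$ | $N^{1/4-\varepsilon}$ |

The lower bounds assume the Online Matrix-Vector (OMv) conjecture. The last one is not claimed for Weighted Relative Accuracy.

The main idea is to let a search tree remember the isometrics of earlier queries. If a query has to visit many branches, we record how far each branch lies from the current isometric, up to a factor of about two. A later query that visits the same branches at the same distances has an isometric that crosses a shifted copy of the old one in every such branch. Two isometrics cross only a bounded number of times, so expensive queries are rare.

Section 2 reviews related work and Section 3 fixes notation. Section 4 develops the search procedure. Section 5 applies it to inequalities and value sets, and Section 6 to intervals. Section 7 proves the lower bounds, and Section 8 concludes.

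## 2. Related Work

**Optimal features in fixed data.** Breiman et al. [1984] showed that an optimal value set is a prefix of the values sorted by target mean. Bernholt et al. [2009] and Mampaey et al. [2015] find optimal intervals through Minkowski sums, and we use the same decomposition. Jo and Köppl [2026] index a fixed sequence for maximum-sum segment queries with a variable offset, which corresponds to an additive measure with a variable mean.

**Changing data.** The incremental learner of Utgoff et al. [1997] keeps attribute values sorted and rescans the cut points when a test has to be revised. Faster methods give up exactness. Hoeffding trees rely on sampling [Domingos and Hulten, 2000]. Bressan et al. [2023] and Bressan and Sozio [2023] maintain entire trees in polylogarithmic time, with an additive error in the gain of each split. Ta and Vu [2026] and Tatti [2026] approximate splits in streams. We are not aware of an earlier subpolynomial bound for maintaining an exactly optimal split under Gini gain, Information Gain or variance reduction.

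**Geometric data structures.** Planar hulls can be maintained in polylogarithmic time [Overmars and van Leeuwen, 1981], and Tatti [2022] does this for ROC curves. This suffices for maximizing a linear function, but a convex measure can have many local maxima along the hull. Sharir and Shaul [2011] study emptiness queries with curved ranges on a fixed point set. In our setting, one update translates a whole range of points.

Inferring answers from earlier queries is also the theme of Kane et al. [2017]. Section 6 uses memoized merging in the manner of Bryant [1986], and analyzes it by a frequency threshold of the kind used for set intersection [Cohen and Porat, 2010]. The OMv conjecture is due to Henzinger et al. [2015].

## 3. Preliminaries and Notation

We consider one attribute $A$. Each example has a value of $A$ and an integer target $c$ with $|c|\le N^{O(1)}$. The target is *binary* if $c\in\{0,1\}$. The current dataset has $n\le N$ examples, target sum $Y$ and mean $\mu=Y/n$. The bound $N$ is known and may be assumed large. We use a word RAM, in which attribute values can be compared in constant time. The notation $\tilde O$ hides polylogarithmic factors. In our upper bounds, $N^{o(1)}$ stands for $2^{O(\sqrt{\log N\log\log N})}$.

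**Definition 1.** A *feature* is an inequality $A\le a$ or $A>a$, a value set $A\in V$, or an interval $A\in\,]l,r]$. Its *stamp point* is $(x,y)$, where $x$ is the number of examples it covers and $y$ is their target sum. The feature and its stamp point are *proper* if $0<x<n$. The line $y=\mu x$ is the *diagonal*.

**Definition 2.** Let
$$\psi(x,y)=\frac{y-\mu x}{\rho(x)} .$$
Up to factors that do not depend on the feature, the *standard measures* are:

1. *Weighted Relative Accuracy* (WRAcc): $\psi$ with $\rho(x)=1$.
2. The *z-score*, which for a binary target is the *Binomial test*: $\psi$ with $\rho(x)=\sqrt x$.
3. *Variance reduction*, which for a binary target is *Gini gain* and $\chi^2$: $\psi^2$ with $\rho(x)=\sqrt{x(n-x)/n}$.
4. *Information Gain*, for a binary target. With $e(t)=t\ln t$ and $e(0)=0$, it is
$$\begin{aligned}G(x,y)={}&e(y)+e(x-y)+e(Y-y)+e(n-x-Y+y)\\&-e(x)-e(n-x)-e(Y)-e(n-Y)+e(n).\end{aligned}$$

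**Definition 3.** An *operation* inserts an example, deletes an example, or asks for a proper feature of a given type with maximum quality, if one exists. Each operation must be completed before the next is revealed. An algorithm has *amortized time* $f(N)$ if every sequence of $T$ operations, starting from the empty dataset, takes $O(Tf(N))$ time.

It is convenient to look at one side of the diagonal only. The *score* of a proper stamp point is $\psi$ in cases 1–3. In case 4 it is $G$ above the diagonal and $0$ elsewhere. In cases 3 and 4, replacing every target $c$ by $1-c$ exchanges the two sides and preserves quality. We run a second copy of our algorithm on these targets and return the better answer. It therefore suffices to maximize the score.

**Lemma 1.** There is a power of two $\zeta<1$, with $\log(1/\zeta)=(\log N)^{O(1)}$, such that distinct scores in the same dataset differ by at least $4\zeta$. The same holds for distinct qualities.

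*Proof.* The number $\psi^2$ is a fraction with numerator and denominator $N^{O(1)}$, which settles cases 1–3. For case 4 we use the theorem of Baker and Wüstholz [1993]: a nonzero sum $\sum_{i=1}^m b_i\ln a_i$, with integers $1\le a_i\le N$ and $|b_i|\le N$, has absolute value at least $\exp(-C_m(\log N)^{m+1})$. A value of $G$, or a difference of two values, is such a sum with $m\le18$. □

The following is the usual convex hull principle, in the form we need.

**Property 1.** Let $S$ be a set of stamp points that contains $(0,0)$, $(n,Y)$ and a point above the diagonal. Then the maximum score in $S$ is attained at a proper vertex of the upper hull of $S$.

*Proof.* Let $\gamma>0$ be the best score of a proper vertex. Every point of $S$ above the diagonal is a convex combination of upper hull vertices. These vertices lie in the set $\{y\le\mu x+\gamma\rho(x)\}$, or in $\{G\le\gamma\}$ in case 4. Both sets are convex, since $\rho$ is concave and $G$ is convex. □

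If no feature lies above the diagonal, then any proper feature whose complement is also a feature lies on the diagonal and has maximum score. We use such a feature as a default answer.

## 4. Barriers in Coverage Space

We first solve a geometric problem that is common to all three feature types.

**Definition 4.** A *chain* is a sequence of integer vectors with positive first coordinates. Its *points* are its nonempty prefix sums. Its *span* is the real interval from the abscissa of its first point to that of its last.

Chains are stored as *nodes*. A leaf holds one vector, and an internal node is the concatenation of two existing nodes. Each node records its first vector and its total. The chain of a node never changes, and nodes may be shared. All nodes will have height $O(\log N)$ and coordinates of size $N^{O(1)}$.

The *slack* of a point $(x,y)$ under a function $g$ is $g(x)-y$. When $g$ is an isometric, negative slack means that the point scores higher than the level of $g$.

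**Definition 5.** Let $s$ be a constant and let $\log N\le L\le(\log N)^{O(1)}$. A family of *barriers* is a family of real functions on intervals, closed under horizontal and vertical translation, with two properties.

- **(B1)** For any barriers $g,g'$ and any real $a$, there are at most $s$ pairwise disjoint intervals on each of which $g'-g$ takes both a value at most $a$ and a value at least $a+2^{-L}$.
- **(B2)** For barriers and numbers described by $(\log N)^{O(1)}$ bits, one can decide in $(\log N)^{O(1)}$ time whether $g(x)<y$, and whether $g'\ge g$ throughout a given interval.

### 4.1. Algorithm

Let $r=\lceil\sqrt{\log N\log\log N}\rceil$. The *tier* of a node is its height divided by $r$, rounded up. All tiers are at most some $H=O(\sqrt{\log N/\log\log N})$. The *parts* of an internal node are its maximal descendants of lower tier. There are at most $2^r$ parts, and their spans, placed in the coordinates of the node, are disjoint. We leave the translation between the coordinates of a node and those of a part implicit.

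For tier $j$ define a tolerance and a range,
$$\tau_j=5^j2^{-L},\qquad R_j=5^{H-j}2^{L}.$$
For $j\ge1$, the set $\Lambda_j$ of *levels* consists of $0$ and the numbers $\pm2^i\tau_{j-1}$ for $i=0,1,\dots$, up to the first $i$ with $2^i\tau_{j-1}\ge2R_j$. Let $\lambda=O(L)$ bound the size of every $\Lambda_j$.

Each internal node has a memory, which is initially empty. It holds points of the node, called *witnesses*, and for each part a list of barriers, called *covers*.

**Algorithm 1:** TEST$(v,g)$

**Input:** node $v$ of tier $j$; barrier $g$ defined on its span, with all slacks in $[-R_j,R_j]$

**Output:** a point of $v$ with slack less than $\tau_j$, or CLEAR, in which case all slacks are at least $-\tau_j$

```
 1  if v is a leaf then
 2      return its point if the slack is < τ_0, and CLEAR otherwise
 3  τ ← τ_{j−1}
 4  if a witness of v has slack < 5τ then return it
 5  U ← the parts that have no cover f with g ≥ f − 4τ on their span
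 6  if |U| > sλ then
 7      foreach part u in U and level ℓ in Λ_j do
 8          if TEST(u, g − ℓ) = CLEAR then store g − ℓ as a cover of u
 9          else store the returned point as a witness
10  foreach part u in U do
11      if TEST(u, g) returns a point then return it
12  return CLEAR
```

Correctness follows by induction on the tier. Levels have absolute value below $4R_j$, so the recursive calls have slacks of absolute value at most $5R_j=R_{j-1}$. Under a cover, all points of its part have slack at least $-\tau$. Hence all points in parts outside $U$ have slack at least $-5\tau=-\tau_j$ under $g$. The parts in $U$ are examined on line 11.

### 4.2. Complexity analysis

We say that a call *learns* if it executes lines 7–9. The next lemma bounds the number of such calls independently of the number of queries.

**Lemma 2.** At most $\lambda2^{r(s+1)}$ calls on any one node learn.

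*Proof.* Consider a learning call with barrier $g$, and a part $u\in U$. At the lowest level all slacks are at least $R_j>\tau$, so the answer on line 8 is CLEAR. At the highest level all slacks are at most $-R_j$, so a point is returned. Hence there are consecutive levels $\ell<\ell^+$ such that $\ell$ gives CLEAR and $\ell^+$ gives a point $p$. Call the first such pair the *class* of $u$ in this call. Under $g$,

$$\text{all points of }u\text{ have slack}\ge\ell-\tau,\qquad p\text{ has slack}<\ell^++\tau. \tag{1}$$

Suppose that a later learning call on the same node, with barrier $g'$, gives $u$ the same class, with point $p'$. Put $\Delta=g'-g$, and write $\Delta(p)$ for its value at the abscissa of $p$. Applying (1) to both calls gives

$$\Delta(p)>-(\ell^+-\ell)-2\tau,\qquad \Delta(p')<(\ell^+-\ell)+2\tau. \tag{2}$$

If $\ell\ge0$, then $\ell^+-\ell\le\ell+\tau$, so $\Delta(p)>-\ell-3\tau$. The cover $g-\ell$ did not exclude $u$ on line 5 of the later call. Therefore $\Delta<-\ell-4\tau$ somewhere on the span of $u$.

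If $\ell<0$, then $\ell^+-\ell\le-\ell^++\tau$, so $\Delta(p')<-\ell^++3\tau$. The later call did not stop on line 4, so $p$ has slack at least $5\tau$ under $g'$. By (1), $\Delta(p)>-\ell^++4\tau$.

In both cases, on the span of $u$, the function $\Delta$ takes values on both sides of a band of width $\tau\ge2^{-L}$. This band depends only on the class. By (B1), for each class there are at most $s$ parts that have this class in both calls.

Since $|U|>s\lambda$, every learning call gives some $s+1$ parts the same class. We have shown that this combination of a class and $s+1$ parts cannot recur. There are at most $\lambda2^{r(s+1)}$ combinations. □

**Property 2.** If $V$ nodes are created and TEST is invoked $Q$ times from outside, in any order, the total time is $(V+Q)N^{o(1)}$.

*Proof.* Say that a call is *primary* if it comes from outside or is made directly by a learning call. A learning call directly makes at most $(\lambda+1)2^r$ calls. By Lemma 2, there are at most $Q+V2^{O(r)}$ primary calls.

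A call that does not learn makes at most $s\lambda$ calls, all of lower tier. Each primary call therefore accounts for at most $(H+1)(s\lambda)^H=2^{O(r)}$ calls. By Lemma 2 again, a memory has $2^{O(r)}$ entries. By (B2), each call thus takes $2^{O(r)}$ time apart from recursion. □

### 4.3. From barriers to optimal points

**Lemma 3.** For each standard measure there are $s$, $L$ and a family of barriers with the following property. For all $n,Y$ and every multiple $\gamma$ of $\zeta$ with $|\gamma|\le N^{O(1)}$, the family contains a barrier $g_\gamma$ on $[1,n-1]$ under which each proper stamp point satisfies:

1. Its slack has absolute value at most $2^L$.
2. If its slack is less than $2^{-L/2}$, its score is at least $\gamma-\zeta$.
3. If its slack is at least $-2^{-L/2}$, its score is at most $\gamma+\zeta$.

*Proof.* In cases 1–3 of Definition 2, let $F=\psi$. In case 4, let $\theta=\zeta/(2N)$ and
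$$F(x,y)=G(x,\bar y)+\theta(y-\mu x),$$
where $\bar y$ is the point of $[\mu x,\min(x,Y)]$ nearest to $y$.

In all cases, $F$ is within $\zeta/2$ of the score at stamp points. For real $x\in[1,n-1]$, it is an increasing bijection of $\mathbb R$ in $y$, and
$$|F(x,y)-F(x,y')|\le N^{O(1)}|y-y'|^{1/2}\quad\text{when }|y-y'|\le1. \tag{3}$$
Define $u_\gamma$ by $F(x,u_\gamma(x))=\gamma$. Then $|u_\gamma|\le N^{O(1)}/\zeta$. Let $L$ be a sufficiently large constant multiple of $\lceil\log(N/\zeta)\rceil$. By (3), any function $g_\gamma$ within $2^{-L}/5$ of $u_\gamma$ satisfies claims 1–3.

Next we check that the translates of such functions satisfy (B1). Let $g,g'$ approximate the translates $u,u'$. Each interval counted in (B1) contains a point inside and a point outside the set
$$\{x: u'(x)-u(x)>a+2^{-L}/2\},$$
and so it contains a boundary point of this set. The set is defined by one fixed first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, with real parameters. This structure is o-minimal [Wilkie, 1996]. In an o-minimal structure, the subsets of the line defined by a fixed formula have a number of boundary points that is bounded independently of the parameters [van den Dries, 1998]. This bound is our $s$.

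It remains to choose $g_\gamma$ so that (B2) holds. In cases 1–3, take $g_\gamma(x)=u_\gamma(x)=\mu x+\gamma\rho(x)$.

In case 4, approximate $e(t)$ on $[0,N]$ within $\theta2^{-L}/45$ by a piecewise polynomial. Use $0$ on $[0,2^{-3L}]$, and on each subsequent interval $]2^i,2^{i+1}]$ use the Taylor polynomial about the midpoint, with rounded coefficients. This needs $O(L)$ pieces of degree $O(L)$, with rational coefficients of $L^{O(1)}$ bits. Substituting it for the nine occurrences of $e$ gives a function $\hat F$ within $\theta2^{-L}/5$ of $F$. Put $g_\gamma(x)=\inf\{y:\hat F(x,y)\ge\gamma\}$. Since $F$ grows in $y$ at rate at least $\theta$, this is within $2^{-L}/5$ of $u_\gamma(x)$.

Both questions in (B2) are now first-order sentences over the ordered field of reals, with a constant number of variables. Such sentences can be decided in time polynomial in their length, degrees and coefficient sizes [Basu et al., 2006]. All of these are $L^{O(1)}$. □

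Let BESTPOINT be the following query. It receives a node whose points are stamp points of the current dataset, and a range of abscissae within $[1,n-1]$. It returns a point of maximum score in this range, if the range contains a point.

**Property 3.** Creating $V$ nodes and answering $Q$ BESTPOINT queries takes $(V+Q)N^{o(1)}$ time. The values of $n$ and $Y$ may change arbitrarily between queries.

*Proof.* The points in the range are those of $O(\log N)$ descendants. For a given $\gamma$, run TEST with $g_\gamma$ on each of them. The tolerance is at most $5^H2^{-L}\le2^{-L/2}$, so Lemma 3 applies.

Scores have absolute value $N^{O(1)}$. Bisection over the multiples of $\zeta$ therefore finds, in $O(L)$ steps, a value $\gamma$ such that a point $p$ is returned for $\gamma$ and all answers for $\gamma+\zeta$ are CLEAR. Then $p$ scores at least $\gamma-\zeta$, and no point scores more than $\gamma+2\zeta$. By Lemma 1, $p$ is exactly optimal. Property 2 gives the time bound. □

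## 5. Inequality and Value Set Features

### 5.1. Algorithm

For each attribute value that occurs in the data, we keep the vector of its count and its target sum. These vectors are the leaves of a balanced binary search tree. An update removes at most one leaf and inserts at most one. We copy every node whose chain would change, so that all other nodes keep their memories.

For inequalities we keep two trees, sorted by increasing and by decreasing attribute value. Their points are the stamp points of all nonempty inequalities.

For value sets we sort by decreasing target mean, and break ties by a fixed order on the values. Among all value sets, a linear function $y-ax$ is maximized by the set of values with mean greater than $a$. Every proper vertex of the upper hull is therefore a point of this chain, and Property 1 applies.

A query calls BESTPOINT on the roots. A value set is reported by its last value in the current order, and can be listed from the tree on request.

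### 5.2. Complexity analysis

**Theorem 1.** For a binary or polynomially bounded integer target and any standard measure, an optimal inequality and an optimal value set can be maintained deterministically in amortized time $2^{O(\sqrt{\log N\log\log N})}$. For inequalities, each query may also specify a minimum and a maximum support.

*Proof.* An update creates $O(\log N)$ nodes, and a query makes $O(1)$ calls to BESTPOINT. Support bounds are a range of abscissae. The claim follows from Property 3. □

## 6. Interval Features

The stamp points of intervals do not form a single chain. We cover their upper hull by a moderate number of chains, built so that successive versions share most of their nodes.

### 6.1. Algorithm

We use the search tree sorted by attribute value. The *weight* of a tree node $v$ is its number of examples. Let $\mathrm{Pre}(v)$ and $\mathrm{Suf}(v)$ be the upper hulls of the prefix sums and of the suffix sums of its leaves, including the origin. If $v$ has children $v_1,v_2$, let
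$$\mathrm{Cross}(v)=\mathrm{Suf}(v_1)\oplus\mathrm{Pre}(v_2)$$
be the upper hull of their Minkowski sum. It is obtained by merging the two lists of edges by slope. Its vertices are stamp points of intervals, and every interval within $v$ that meets both children lies on or below it.

**Hulls as tries.** The slope of each edge of these hulls is a mean of at most $N$ targets. Distinct slopes therefore have distinct *keys* $\lfloor N^2\cdot\text{slope}\rfloor$, of $O(\log N)$ bits. We store a hull as a binary trie on the keys of its edges, in decreasing order. Each trie node belongs to a dyadic range of keys, which we call its *slot*. Empty subtries are omitted. A trie is a node in the sense of Section 4, if a trie node with one child is identified with that child.

**Prefix and suffix hulls.** The hull $\mathrm{Pre}(v)$ consists of three pieces: the edges of $\mathrm{Pre}(v_1)$ with slope greater than some $a$, one edge of slope $a$, and the edges of $\mathrm{Pre}(v_2)$ with slope less than $a$. The middle edge is the *bridge*. It is found in polylogarithmic time by the usual binary search [Overmars and van Leeuwen, 1981].

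The new trie needs new nodes only on the path to the key of the bridge. All other subtries are shared. We treat $\mathrm{Suf}(v)$ in the same way, and regard the single edge at a leaf as its bridge. The trie nodes created in these steps are called *basic*.

**Minkowski sums.** We compute $\mathrm{Cross}(v)$ with Algorithm 2. Its table is a balanced search tree that is kept between operations.

**Algorithm 2:** SUM$(u,u')$

**Input:** two basic nodes of the same slot, either of which may be empty

**Output:** a trie for the merged list of edges

```
1  if u or u' is empty then return the other
2  if (u, u') is not in the table then
3      if u and u' are leaves then w ← a leaf holding the sum of their vectors
4      else w ← a node with children SUM(u.high, u'.high), SUM(u.low, u'.low)
5      table[u, u'] ← w
6  return table[u, u']
```

**Queries.** Fix a parameter $W$. A tree node is *light* if it is a leaf or has weight at most $W$, and *heavy* otherwise. A light node also stores the upper hull $\mathrm{All}(v)$ of all intervals within it, as a balanced chain with an interval attached to each vertex. This hull is computed explicitly from $\mathrm{All}(v_1)$, $\mathrm{All}(v_2)$ and $\mathrm{Cross}(v)$.

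A query calls BESTPOINT on $\mathrm{Cross}(v)$ for each heavy node, and on $\mathrm{All}(v)$ for each maximal light node. These chains contain every proper vertex of the upper hull of all intervals. By Property 1, the best answer is optimal. The interval belonging to a vertex of $\mathrm{Cross}(v)$ is recovered by searching both summands for the slope of the preceding edge.

An update computes the hulls of the $O(\log N)$ new tree nodes. After every $E$ operations we discard everything, including the table, and rebuild. The operations between two rebuilds form an *epoch*.

### 6.2. Complexity analysis

**Theorem 2.** For any standard measure, an optimal interval can be maintained deterministically in amortized time $N^{1/2+o(1)}$ for a polynomially bounded integer target, and $N^{2/5+o(1)}$ for a binary target.

*Proof.* For an integer target take $E=N$ and $W=N^{1/2}$. For a binary target take $E=N^{4/5}$ and $W=N^{3/5}$. Put $K=\sqrt E$. By Property 3, it suffices to show that the number of new nodes, the number of BESTPOINT queries and all other work are $\tilde O(K)$ per operation.

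There are at most $N/W=K$ heavy nodes at each depth, so a query examines $\tilde O(K)$ chains. A hull at a light node has $O(W)$ vertices. For a binary target it has $O(W^{2/3})$ vertices [Mampaey et al., 2015, Property 2]. In both cases an update spends $\tilde O(K)$ time on the hulls $\mathrm{All}(v)$.

A rebuild spends time nearly linear in the weight of each tree node. This is $\tilde O(N)$ in total, which is within $\tilde O(EK)$. It remains to count the table entries made by the updates of an epoch, since these determine the cost of SUM.

For a binary target, call a slot *simple* if it contains the key of a Farey fraction of order $N^{1/5}$, that is, a fraction in $[0,1]$ with denominator at most $N^{1/5}$. There are $\tilde O(N^{2/5})=\tilde O(K)$ simple slots. For an integer target, no slot is called simple.

We claim that an epoch, including its initial rebuild, creates $\tilde O(E)$ basic nodes outside the simple slots. Each update creates $\tilde O(1)$ basic nodes, and the rebuild creates $\tilde O(N)$. This settles the integer case. In the binary case, a tree node of weight at most $N^{1/5}$ has bridges whose slopes are such Farey fractions, so all its basic nodes lie in simple slots. Only $\tilde O(N^{4/5})$ nodes of the rebuilt tree have greater weight. This proves the claim.

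Call a slot *crowded* if it is simple or receives more than $K$ basic nodes during the epoch. There are $\tilde O(K+E/K)=\tilde O(K)$ crowded slots. One Minkowski sum makes at most one entry per slot, so the crowded slots receive $\tilde O(K)$ entries per update.

Any other slot has some number $m\le K$ of basic nodes. It receives at most $m^2\le mK$ entries in the entire epoch. By the claim, these add up to $\tilde O(EK)$.

Each epoch after the first can be charged to the $E$ operations preceding it. The first epoch starts from the empty dataset, so its first $T$ operations create $\tilde O(T)$ basic nodes, and the same count gives $\tilde O(TK)$. □

Applying a linear-time search in each node of an unbalanced decision tree takes quadratic time in total. Theorems 1 and 2 improve on this for trees that use the richer features.

**Corollary 1.** Consider $N$ examples with $p$ attributes, and a standard measure. A greedy tree that splits each node by an optimal interval or value set can be grown in $pN^{3/2+o(1)}$ time for a polynomially bounded integer target, and in $pN^{7/5+o(1)}$ time for a binary target.

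*Proof.* Keep one structure per attribute, and a list of examples per attribute value. After a split, delete the examples of the smaller child and insert them into new structures. These examples form at most two runs of leaves, so they are easy to list. Each example moves at most $\log_2N$ times, which gives $O(pN\log N)$ operations. □

## 7. Lower Bounds for Interval Features

In the OMv problem, an $m\times m$ Boolean matrix $M$ is given. Then $m$ Boolean vectors $v$ arrive, and each Boolean product $v^{\top}M$ must be output before the next vector is seen. The OMv conjecture [Henzinger et al., 2015] states that, for every $\varepsilon>0$, no algorithm does this in total time $O(m^{3-\varepsilon})$ with error probability at most $1/3$.

**Theorem 3.** Assume the OMv conjecture, and let $\varepsilon>0$. An optimal interval cannot be maintained in amortized time

(a) $N^{1/2-\varepsilon}$ for a polynomially bounded integer target, under WRAcc, the z-score or variance reduction;

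(b) $N^{1/4-\varepsilon}$ for a binary target, under the Binomial test, Gini gain, $\chi^2$ or Information Gain.

*Proof.* We encode an $h\times h$ matrix $M$ as a dataset. Asymptotic notation refers to $h\to\infty$.

**Layout.** The examples are divided into *cells*, arranged as
$$S_0,\ B_1,\ S_1,\ \dots,\ B_h,\ S_h .$$
Each *separator* $S_a$ is one cell, and each *row* $B_a$ consists of $h$ cells. The examples in a cell share an attribute value. Values increase from cell to cell, except that cell $i$ of $B_a$ has the same value as the next cell if $M_{ai}=0$. Let $P_{a,i}$ be the union of the first $i$ cells of $B_a$. Then $P_{a,i}$ is an interval feature if and only if $M_{ai}=1$.

A *run* is a nonempty union of consecutive cells, other than the whole dataset. Every run misses $S_0$ or $S_h$. Each row will be *on* or *off*, and the dataset will be in a *state* $k\in\{1,\dots,h\}$. Switching a row, or changing $k$ by one, will take $\tilde O(1)$ operations. We shall ensure the following.

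> (∗) In state $k$, every run $P_{a,k}$ with row $a$ on has higher quality than every run not of this form.

Given $v$, switch on exactly the rows with $v_a=1$, and query each state in turn. By (∗), entry $k$ of $v^\top M$ is $1$ exactly when the answer in state $k$ is some $P_{a,k}$ with $v_a=1$. A product thus takes $\tilde O(h)$ operations.

The dataset will have size $n=N=O(h^2)$ in (a), and $n=N=\tilde O(h^4)$ in (b). An algorithm violating the theorem would therefore have amortized time $O(h^{1-\varepsilon'})$ for some $\varepsilon'\in\,]0,1[$. Divide an $m\times m$ matrix into blocks of side $h=\lfloor m^{1/5}\rfloor$, with one dataset per block. Each dataset undergoes $N+\tilde O(mh)=\tilde O(mh)$ operations. The total time is
$$\tilde O\big((m/h)^2\cdot mh\cdot h^{1-\varepsilon'}\big)=\tilde O(m^{3-\varepsilon'/5}),$$
contradicting the conjecture. It remains to achieve (∗).

**Selecting a column.** Each cell gets a *base sum*, and the base sums add up to zero. The target sum of a cell is its base sum in (a), and its base sum plus half its size in (b). In state $k$ we further subtract $\delta_kn$ from the target sum of $S_0$. A run of size $x$ and base sum $z$ then has
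$$y-\mu x=z+\delta_kx,$$
less $\delta_kn$ if it contains $S_0$.

For parameters $\beta,\kappa>0$, put
$$t(x)=x/\rho(x),\qquad Z(x)=\rho(x)\big(\beta-\kappa\,t(x)^2\big).$$
A run that avoids $S_0$ and has base sum $Z(x)$ satisfies
$$\psi=\beta+\frac{\delta_k^2}{4\kappa}-\kappa\Big(t(x)-\frac{\delta_k}{2\kappa}\Big)^2. \tag{4}$$
So $\delta_k$ selects a point on the curve $Z$.

**Part (a).** Row cells have size $1$ and separators have size $4h$. Take $\beta=1$, $\kappa=h^{-6}$ and $\delta_k=2\kappa\,t(k)$. The base sum of $P_{a,i}$ is $Z(i)$ if the row is on, and $Z(i)-1/4$ if it is off. The separators are chosen so that the running total of base sums is $-a/(4h)$ just before $B_a$, and $0$ at the end. One example in each cell carries its whole target sum. A switch or a change of state thus alters at most two targets.

First set $\kappa$ and $\delta_k$ to zero. We claim that every run, other than a prefix of a row that is on, has $\psi\le1-1/(4h)$. For $\rho\not\equiv1$ we claim the same for $|\psi|$.

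For $\rho\equiv1$, the value $\psi$ is a difference of running totals. It exceeds $3/4$ only if the run starts at the beginning of a row $a$, or of the dataset (put $a=0$), and ends in a row $a'$ that is on. It then equals $1-(a'-a)/(4h)$.

For the other two choices of $\rho$, there are three kinds of runs.

- A run containing a separator has $4h\le x\le n-4h$ and $|z|\le\rho(h)+1/4$. Hence $|\psi|\le1/2+o(1)$.
- A run of $d$ cells within a row, without its first cell, has $0\le z\le\rho(d+1)-\rho(1)\le\rho(d)+\rho(2)-2\rho(1)\le\rho(d)-1/2$, by concavity.
- A prefix of $d$ cells of a row that is off has $z=\rho(d)-1/4>0$.

Since $\rho(d)\le\sqrt h$, the claim follows.

Restoring $\kappa$ and $\delta_k$ changes each $\psi$ by $O(h^{-3})$. Consecutive values $t(i)$ differ by at least $1/(2\sqrt h)$. By (4), among the rows that are on, $P_{a,k}$ has $\psi\ge1$ and beats every $P_{a',i}$ with $i\ne k$ by at least $h^{-7}/4$.

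Finally, round the target sum of each cell to a multiple of $h^{-10}$. This changes each $\psi$ by $O(h^{-8})$, so (∗) holds. Multiplying by $h^{10}$ gives polynomially bounded integer targets.

**Part (b).** Take
$$\omega=\lceil\log h\rceil,\quad q=2\omega^3h^2,\quad n=q^2,\quad \beta=\sqrt{h/q},\quad \kappa=\frac{\omega\beta}{n},\quad \delta_k=\frac{2\omega(h+k)}{n}.$$
For Information Gain we use the function $\rho$ of Gini gain.

Uniformly on $[qh/2,5qh]$, each of $\rho(x)$, $t(x)$ and $Z(x)/\beta$ equals $\sqrt x\,(1+o(1/h))$. By continuity, for $i=1,\dots,h$ there is $\xi_i$ in this range with $Z(\xi_i)=h+i$. It satisfies
$$\beta\,t(\xi_i)=h+i+o(1),\qquad \xi_i=\frac qh\,(h+i+o(1))^2. \tag{5}$$

Let the size of $P_{a,i}$ be an even integer $x_i$ within $2$ of $\xi_i$. Its base sum is $h+i$ if the row is on, and $h+i-1$ otherwise. By (5), every row cell has size at least $(2-o(1))q$. The separator $S_0$ has base sum $0$, and $S_a$ cancels the base sum of $B_a$.

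The rows contain $O(qh^2)=o(n)$ examples. We distribute the others so that each separator has even size at least $n/(2h)$. All these sums can be realized by binary labels. A switch changes two labels, and a step in $k$ changes $2\omega$ labels.

Replacing $\xi_i$ by $x_i$ changes $\psi$ by $O(\beta/(qh))$, whereas $\kappa/\beta^2=\omega\beta/(qh)$. By (4) and (5), a prefix $P_{a,i}$ of a row that is on therefore has
$$\psi=\beta+\frac{\omega\beta}{qh}\Big((h+k)^2-(i-k+o(1))^2+o(1)\Big).$$
This is $(1+o(1))\beta$, and it is largest for $i=k$, with relative margin $\Omega(\omega/(qh))$. The remaining runs are worse by at least this margin.

- Switching a row off lowers $\psi$ for each of its prefixes by $\Omega(\beta/h)$, and leaves it positive.
- A run of $d\le h$ cells within a row, without its first cell, has $y-\mu x=d+o(1)$ and $x\ge(2-o(1))qd$. Hence $|\psi|\le(1/\sqrt2+o(1))\beta$.
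- A run containing a separator has $|y-\mu x|=O(\omega h)$ and $\rho(x)\ge\sqrt{n/(4h)}$. Hence $|\psi|=O(\beta/\sqrt\omega)$.

This proves (∗) for the Binomial test, Gini gain and $\chi^2$.

For Information Gain, write $\mathrm{KL}$ for the binary Kullback–Leibler divergence. Then
$$G=x\,\mathrm{KL}\Big(\frac yx\,\Big\|\,\mu\Big)+(n-x)\,\mathrm{KL}\Big(\frac{Y-y}{n-x}\,\Big\|\,\mu\Big).$$
By the estimates above, the target means of the dataset, of each run and of its complement are all $1/2+O(1/q)$. In this range the second derivative of $\mathrm{KL}(\cdot\,\|\,\mu)$ is $4+O(q^{-2})$. Taylor's theorem gives $G=2\psi^2(1+O(q^{-2}))$. The error is of smaller order than the margin, so (∗) holds here as well. □

## 8. Conclusions

For the standard measures, and for binary or polynomially bounded integer targets, exactly optimal inequalities and value sets can be maintained in subpolynomial amortized time. The size of the convex hull is thus no obstacle, because isometrics cross only a bounded number of times. Under the OMv conjecture, intervals are polynomially more expensive, and for integer targets their exponent is exactly $1/2$.

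The results are asymptotic. The search procedure has large constants, and we have not evaluated it experimentally. For binary targets, a gap remains between the exponents $1/4$ and $2/5$. We also leave open whether Theorem 1 can be made polylogarithmic, or made to hold for each individual operation. Measures that depend on three or more statistics, such as the t-statistic and multi-class Information Gain, are not covered.
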